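\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf The number of clusters in asynchronous opinion dynamics on the $k$-nearest-neighbors graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the typical outcome of the opinion dynamics in which a randomly chosen agent, out of $n$, moves to the average of the $k$ opinions closest to its own. We assume that $n^{\eta}\le k\le n^{1-\eta}$ for a fixed $\eta>0$, and that the initial opinions are drawn independently from a fixed density that is smooth and positive on an open set of full probability. We prove that, with probability tending to one, all but $o(n)$ opinions converge and the number of limit clusters of at least $k$ agents is $(1+o(1))\,n/(Pk)$. The constant $P=1.1450\ldots$ is explicit and does not depend on the density. All but a vanishing fraction of the clusters contain between $1.05k$ and $1.25k$ agents and sit at asymptotically equally spaced quantiles of the initial distribution. We obtain no rate for these limits.
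\end{abstract}

\section{Introduction}

A basic question about a model of opinion dynamics is how many groups it produces. In bounded confidence models \cite{Krause}, where agents interact if their opinions are closer than a threshold, the observed number depends on the spread of the initial opinions \cite{BHT}. Rossi and Frasca \cite{RF} studied a model of limited attention, in which each agent listens to the $k$ closest opinions, however far they are. The same kind of interaction has been observed in flocks of birds \cite{Ballerini}. They showed that groups of at least $k$ agents with equal opinions form equilibria, that there are other equilibria too, and that random asynchronous updates lead to consensus if $n<2k$.

The regime that motivates the model, however, is $k\ll n$. There, equilibria exist with any number of clusters from $1$ to $\lfloor n/k\rfloor$, and one would like to know which of them the dynamics selects. For a continuous-time version, the number of clusters was explored by simulation in \cite{Aydogdu}. The convergence results of \cite{CFR} for that version concern small groups or a single neighbor; see also \cite{RF20,CFPR} for sampled neighbors and for generalized solutions. We know of no published result that determines the number of clusters, or that proves convergence of most opinions, when $k$ and $n/k$ are both large. One obstacle is that the interactions are not reciprocal, a feature that can destroy convergence in related models \cite{ET}. Another is that they have no finite range, so that an empty interval between two groups need not keep them apart.

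In this paper we answer the question for $n^\eta\le k\le n^{1-\eta}$ and for independent initial opinions whose density is smooth and positive on an open set of full probability. Our contribution, stated in Theorem~\ref{thm}, has three parts, which hold with probability tending to one.
(1) The number of limit clusters is
$$(1+o(1))\,\frac{n}{Pk},\qquad P=\frac\pi\theta=1.1450\ldots,$$
where $\theta>0$ maximizes $\sin u/u-\cos u$. This number is the same for uniform, Gaussian or bimodal opinions, and it is about $87\%$ of the largest possible one.
(2) Almost all clusters have between $1.05k$ and $1.25k$ agents and are equally spaced in quantile.
(3) All but $o(n)$ opinions converge.
In particular, no choice $k=n^\alpha$ with $0<\alpha<1$ typically leads to consensus, whereas logarithmically many neighbors make random nearest-neighbor graphs connected \cite{BBSW}.

The closest earlier analysis is by Garnier, Papanicolaou and Yang \cite{GPY}; see also \cite{Gerber}. They predict the distance between clusters in bounded confidence models by linearizing the mean-field equation. The function $\sin u/u-\cos u$ arises from their calculation, and the picture of a fastest wave with a slowly varying Gaussian envelope is theirs. Following the fastest modes up to a small amplitude is also a known method for nonlinear equations \cite{GH}. Three further steps are needed here. We show that the fastest wave goes on to collapse into one cluster per period, by a comparison principle that appears after a reflection (Section~\ref{sec:periodic}). We show that the finite system follows this wave, although its small scales are never in a linear regime (Section~\ref{sec:formation}). Finally, we show that the clusters survive for all time, whatever happens at the defects of the pattern (Section~\ref{sec:robust}). This last step develops the observation of \cite{RF} that clusters are insensitive to new agents.

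\section{The dynamical model}\label{sec:model}

Each agent $i\in\{1,\dots,n\}$ has an opinion $x_i\in\R$. Its neighbors are the $k$ agents $j$ with the smallest values of $|x_j-x_i|$, where $j=i$ is allowed and ties are broken by index. An update of $i$ replaces $x_i$ by the average opinion of its neighbors. The updating agents are chosen independently and uniformly. Equivalently, and this is the description that we use, the agents update at the rings of independent Poisson clocks of rate one.

A \emph{cluster} is the set of all agents whose opinions converge to a given value, provided that there are at least $k$ of them. A probability law on $\R$ is \emph{regular} if it has a positive $C^\infty$ density on an open set of probability one. Throughout, the initial opinions are independent of the clocks and i.i.d.\ with a fixed regular law, whose distribution function is $H$. Moreover,
\begin{equation}\label{range}
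n^\eta\le k\le n^{1-\eta},\qquad n\to\infty,
\end{equation}
for a fixed $\eta>0$. We write $\ell=\log k$, so that $\log n\le\ell/\eta$. The positive constants $C,c$ may change from line to line and do not depend on $n$ or $k$.

Let $f(u)=\sin u/u-\cos u$. The derivative of $u^2f'(u)$ is $u(\sin u+u\cos u)$, which changes sign once in $(0,\pi)$. Hence $f$ has a single critical point $\theta$ in $(0,\pi)$, a nondegenerate maximum. We set
\begin{gather*}
\theta=2.74370\ldots,\qquad \lambda=f(\theta)=1.06310\ldots,\qquad P=\pi/\theta=1.14501\ldots,\\
\beta=\pi-\theta=0.39788\ldots,\qquad \delta=P-1=\beta/\theta,\qquad g=\sin\beta/\theta=0.14122\ldots
\end{gather*}
Thus $\lambda=\cos\beta+g$. The maximum is global, because $f(u)\le\sqrt{1+u^{-2}}<1.05$ for $u\ge\pi$.

\subsection{Distribution functions}

Let $X_j$ be the sorted opinions, with the ranks $j$ shifted by any fixed integer. The \emph{empirical distribution} is $F(x)=k^{-1}\max\{j:X_j\le x\}$. The opinions of the neighbors of an agent form a \emph{window} of $k$ consecutive values. Put
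$$m_j=\frac1k\sum_{l=j}^{j+k-1}X_l,\qquad w_j=\frac{X_j+X_{j+k}}2 .$$
An agent below $w_j$ would move to at most $m_j$, and an agent above $w_j$ to at least $m_{j+1}$. Agents with equal opinions would move to the same point. So, if $m_j\le y<m_{j+1}$, the agents that would move into $(-\infty,y]$ are those in $(-\infty,S(y)]$, for a suitable $S(y)\in[w_j-1/k,w_j]$. It follows that
\begin{equation}\label{mart}
F(y,t)=F(y,0)+\int_0^t\phi(y,u)\,du+M(y,t),\qquad \phi=F\circ S-F,
\end{equation}
where $M(y,\cdot)$ is a martingale with jumps of size $1/k$, which occur at rate $k|\phi|$. An agent that can cross $y$ has among its neighbors all the agents between itself and $y$. Therefore
\begin{equation}\label{flux}
\text{at any time at most $k$ agents can cross a given point, and }|\phi|\le1 .
\end{equation}

We use Freedman's inequality \cite{Freedman}, \cite[App.~B]{SW}: if $M(0)=0$ and the jumps of a martingale $M$ are at most $b$ in absolute value, then
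$$\P\big(|M(t)|\ge x\text{ and }\langle M\rangle_t\le v\text{ for some }t\big)\le2\exp\Big(-\frac{x^2}{2(v+bx)}\Big).$$
Applied with dyadic values of $v$, it shows that for each $y$, with probability $1-O(n^{-10})$,
\begin{equation}\label{noise}
|M(y,t)|\le C\ell\Big(\frac1k\int_0^t|\phi(y,u)|\,du\Big)^{1/2}+\frac{C\ell^2}k\qquad\text{for all }t\le\ell .
\end{equation}

A \emph{profile} is an increasing bi-Lipschitz function $F$, with inverse $X$. For a profile we define
$$m(u)=\int_u^{u+1}X,\qquad w(u)=\frac{X(u)+X(u+1)}2,\qquad S=w\circ m^{-1},\qquad T=S^{-1}.$$
An opinion $x$ is updated to $T(x)$, and $m'(u)$ is the length of a window. Again $|F\circ S-F|\le1$. The mean-field equation is
\begin{equation}\label{mf}
\partial_tF=F\circ S-F .
\end{equation}

\begin{lemma}\label{lem:stab}
Let $F^0$ be a profile with slopes in $[1/K,K]$, and let $F$ be a profile or an empirical distribution. There is a constant $C_K$ such that, if $|F-F^0|\le D$ on $[y-C_K,y+C_K]$, then
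$$|F(S(y))-F^0(S^0(y))|\le(1+2K^4)D+C_K/k .$$
The last term is absent if $F$ is a profile.
\end{lemma}
\begin{proof}
For $D\ge1$ the claim follows from \eqref{flux}. Otherwise, the relevant quantiles of $F$ and $F^0$ differ by at most $KD$. The same then holds for the means and the midpoints of their windows, up to $C_K/k$. Since $S^0$ is $K^2$-Lipschitz, $|S(y)-S^0(y)|\le(K+K^3)D+C_K/k$. Finally, $|F(S)-F^0(S^0)|\le D+K|S-S^0|$.
\end{proof}

Our estimates will hold on bounded intervals only, and we localize them as follows. Suppose that $0\le D\le B$ and $D(y,t)\le C\int_0^t\sup_{|y'-y|\le C}D(y',u)\,du$ on an interval. By iteration,
\begin{equation}\label{local}
D(y,t)\le B\,(Ct)^j/j!\qquad\text{at distance more than $Cj$ from its ends.}
\end{equation}
Thus Gronwall's lemma and variation of constants can be used as on the whole line. If $t\le\ell$ and $B\le n^C$, the price is a loss of length $C\ell^2$ at each end and an error of at most $1/k$.

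\section{Periodic profiles}\label{sec:periodic}

In this section we follow the fastest growing solution of \eqref{mf} until it collapses. All profiles here are odd and satisfy $F(x+P)=F(x)+P$.

Equation \eqref{mf} has global forward solutions in this class. Indeed, write it as
\begin{equation}\label{duh}
F(t)=e^{-(t-t_0)}F(t_0)+\int_{t_0}^te^{-(t-u)}(F\circ S)(u)\,du .
\end{equation}
If $F$ has slopes in $[1/K,K]$, then $F\circ S$ is in the class and has slopes in $[K^{-3},K^3]$. By Lemma~\ref{lem:stab}, Picard iteration converges for a time that depends only on $K$. By \eqref{duh}, the smallest slope $\rho_-$ decays at most exponentially, and the largest slope $\rho_+$ grows at rate at most $1/(\rho_-\min m')$. For $s=\min(1,t-t_0)$, the function $F(t)-e^{-s}F(t-s)$ is nondecreasing and gains less than $0.73$ per period. A window is shorter than a period, so $\min m'\ge0.27/\rho_+(t-s)$. Hence $\rho_+$ stays finite.

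We now multiply opinions and masses by $2\theta$, so that the period is $2\pi$ and a window has mass $2\pi-2\beta$. For a function $B$, write
$$\bar B(s)=\frac{B(s-\beta)+B(s+\beta)}2,\quad \tilde B(s)=\frac1{2\beta}\int_{s-\beta}^{s+\beta}B,\quad Y_B(s)=Ps-\delta\tilde B(s).$$
Since $X(s)-s$ is odd and periodic, the window of masses $[\beta-s,\,2\pi-\beta-s]$ has midpoint $\pi-\bar X(s)$ and mean $\pi-Y_X(s)$. As $T$ is increasing, we obtain the following rule:
\begin{equation}\label{rule}
X\le B\text{ on }[s-\beta,s+\beta]\ \text{ and }\ y\ge\bar B(s)\quad\Longrightarrow\quad T(\pi-y)\le\pi-Y_B(s).
\end{equation}
An upper bound on the opinions thus gives an upper bound on their updates. The next two comparison arguments rest on this fact.

\begin{lemma}\label{lem:barrier}
Let $a=a(t)=e^{\lambda t}$ and start \eqref{mf} from $X(s,t_0)=s-a(t_0)\sin s$, where $a(t_0)<0.4$. As long as $a\le0.4$,
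\begin{equation}\label{barrier}
|X(s,t)-s+a\sin s|\le0.6\,a^2\qquad\text{for all }s .
\end{equation}
\end{lemma}
\begin{proof}
Put $b=0.6a^2$ and $B(s)=s-a\sin s+b$. By oddness it suffices to prove $X\le B$. Equivalently, $W(y)=\pi-F(\pi-y)$ must stay below the inverse $W_+$ of the map $\mu\mapsto\mu+a\sin\mu-b$. This holds strictly at $t_0$.

Suppose that there is a first contact, at a point $y=Y_B(s)=s+ga\sin s-\delta b$. Put $\mu=W_+(y)$, $\nu=W_+(\bar B(s))$ and $d=\mu-\nu$. These definitions give
\begin{align}
s-\mu&=a\sin\mu-ga\sin s-(1-\delta)b,\label{b1}\\
d+a(\sin\mu-\sin\nu)&=\lambda a\sin s-Pb.\label{b2}
\end{align}
By \eqref{rule} we have $\partial_tW(y)\le-d$, whereas $\partial_tW_+(y)=(2\lambda b-\lambda a\sin\mu)/(1+a\cos\mu)$. Set
$$D=\sin\mu-\sin s,\qquad R=\sin\mu-\sin\nu-d\cos\mu .$$
By \eqref{b2}, the contact is impossible if $a(\lambda D+R)<(2\lambda-P)b$. It therefore suffices to show
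\begin{equation}\label{goal}
\lambda D+R<0.588\,a .
\end{equation}

We first bound $D$, supposing $D>0$. Let $u=(s+\mu)/2$ and $v=(s-\mu)/2$, so that $|v|<1$ by \eqref{b1}. Then $D=-2\cos u\sin v\le-2v\cos u$, and \eqref{b1} yields
\begin{equation}\label{b3}
D\le-\tfrac12a(1-g)\cos v\,\sin2u+E\cos u,\qquad E=(1-\delta)b-\tfrac12a(1+g)D .
\end{equation}
In particular $D\le0.43a+|E|$. If $E$ were negative, this inequality would give $D\le0.43a$ and hence $E>0$. So $0\le E\le0.513a^2-0.57aD$, and $D\le0.52a$ follows.

\emph{Case $d\ge0$.} By \eqref{b2}, $\sin s>0$. If $D>0$, then also $\sin\mu>0$, and so $\sin u>0$. At most one of the two terms in \eqref{b3} is then positive, whence $D\le0.43a$. Next, \eqref{b2} gives
$$d=(\lambda-1)a\sin s+a\sin\nu-aD-Pb\le\lambda a-Pb-aD,$$
and $R\le d^2/2$ by Taylor's formula. The function $D\mapsto\lambda D+(\lambda a-Pb-aD)^2/2$ is increasing for $D\ge-2$. Therefore
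$$\lambda D+R\le0.43\lambda a+\tfrac12a^2(\lambda-1.117a)^2\le(0.458+0.080)\,a .$$

\emph{Case $d<0$.} Now \eqref{b2} gives $0.6|d|\le Pb+\lambda aD-\lambda a\sin\mu$, so that $\sin\mu\le1.17a-0.564|d|/a$. Consequently
$$R=\int_0^{|d|}(|d|-r)\sin(\mu+r)\,dr\le\frac{d^2}2\Big(\sin\mu+\frac{|d|}3\Big)\le\frac{d^2}2\Big(1.17a-\frac{0.43|d|}a\Big).$$
The maximum over $|d|$ is below $0.65a^5\le0.017a$. Hence $\lambda D+R\le(0.553+0.017)\,a$.

In both cases \eqref{goal} holds.
\end{proof}

\begin{lemma}\label{lem:eternal}
There is a solution $F^*$ of \eqref{mf}, defined for all $t\in\R$, that satisfies \eqref{barrier} whenever $a\le0.4$. Its slopes are $1+O(a)$ as $t\to-\infty$.
\end{lemma}
\begin{proof}
For the solutions of Lemma~\ref{lem:barrier}, let $r(t)=\|\partial_xF-1\|_\infty$. By \eqref{barrier}, the window lengths have relative error $O(a)$. So, while $r\le1/2$, the slopes of $F\circ S$ differ from $1$ by at most $2r+Cr^2+Ca$. Since $\lambda>1$, equation \eqref{duh} gives $r\le C_1a$ for $a\le a_1$, where $C_1$ is large, $a_1$ is small, and neither depends on $t_0$. The slope bounds at later times are then independent of $t_0$ too. Let $t_0\to-\infty$ and use the Arzel\`a--Ascoli theorem and Lemma~\ref{lem:stab}.
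\end{proof}

\begin{lemma}\label{lem:collapse}
For every $x>0$, we have $\liminf_{t\to\infty}F^*(x,t)>\pi-0.26$.
\end{lemma}
\begin{proof}
Let $X_+(s)=s-0.4\sin s+0.096$, with inverse $F_+$, and set
$$x_1=\pi-0.62,\quad x_2=\pi-0.265,\quad q_1=\pi-0.52,\quad q_2=\pi-0.26 .$$
One checks that $F_+(x_i)>q_i$ for $i=1,2$. Let $\Sigma=[0.46,x_1]\cup\{x_2\}$. We claim that, for some $\kappa>0$,
\begin{equation}\label{trap}
F\ge F_+\text{ on }\Sigma\quad\Longrightarrow\quad T(x)\le x-\kappa\text{ on }\Sigma .
\end{equation}
The hypothesis gives $X\le B$ on $[0,\pi]$, where $B$ equals $\max(0.46,X_+)$ on $[0,q_1]$, equals $x_2$ on $(q_1,q_2]$, and equals $\pi$ on $(q_2,\pi]$.

For the point $x_2$, take $s=0.28$. Then $X(\beta+s)<0.524$. By oddness, $\bar X(s)<0.262$ and $Y_X(s)\ge Ps-0.524s/\theta>0.267$. So $T(x_2)\le x_2-0.002$.

For the interval, we show that $Y_B-\bar B$ has a positive lower bound on $[0.62,\theta]$. Let $s_i=q_i-\beta$, so that $s_1=2.2237\ldots$ and $s_2=2.4837\ldots$
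\begin{itemize}
\item On $[0.62,s_1]$, the convexity of $B$ on $[0,q_1]$ gives $\tilde B\le\bar B$, hence $Y_B-\bar B\ge P(s-\bar B)$. The last function is concave, and it is positive at both ends, because $\bar B(0.62)<0.617$ and $\bar B(s_1)<2.027$.
\item On $(s_1,s_2)$ and on $(s_2,\theta)$ we have $Y_B'\ge P-(\pi-1.53)/(2\theta)>0.85$ and $\bar B'\le0.7$. So only the left ends need checking.
\item At $s_1$ we have $\bar B(s_1+)<2.206$ and $Y_B(s_1)\ge Ps_1-2.027\delta>2.25$.
\item At $s_2$ we have $B(s_2-\beta)<1.8338$, so $\bar B(s_2+)<2.488$. Bounding $B$ by its chord on $[s_2-\beta,q_1]$, with $B(q_1)<2.519$, gives $\tilde B(s_2)<2.406$. Hence $Y_B(s_2)>2.494$.
\end{itemize}
Also $Y_B(\theta)\ge\pi-\delta\pi>\pi-0.456$. Fix a small $\kappa>0$. Given $y\in[0.62,\pi-0.46]$, take the smallest $s\in[0.62,\theta]$ with $Y_B(s)\ge y+\kappa$. Then $\bar B(s)\le y$, and \eqref{rule} proves \eqref{trap}.

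The hypothesis of \eqref{trap} holds for $F^*$ when $a=0.4$. It persists, because $T$ is continuous in time and $T(x)\le x$ implies $\partial_tF^*(x)\ge0$. Let $L(x)=\liminf_tF^*(x,t)$. By \eqref{mf}, if $T(x')\le x$ at all large times, then $L(x)\ge L(x')$. We apply this fact repeatedly.

First, \eqref{trap} gives $L(0.46)\ge L(x_1)>q_1$. So eventually $X(q_1)\le0.46$, and \eqref{rule} with $s=\theta$ gives
$$T(0.46)\le\frac{0.46(2\beta-0.52)+0.52\pi}{2\theta}<0.33 .$$
So eventually $X(q_1)\le0.33$. Now \eqref{rule} with $s=\beta$ gives $T(x_2)\le\pi-0.4$, and with $s=1$ it gives $T(\pi-0.4)\le x_1$. Hence $L(0.46)\ge L(x_2)>q_2$.

Finally, suppose that $L(x)>q_2$ for some $x\le0.46$. Since $q_2>\theta$, the window of $x$ eventually lies in $[-3x,3x]$. The mass in this interval has mean zero, and the window omits at most $2\beta$ of it. Thus $T(x)\le3\delta x<x/2$, and $L(x/2)>q_2$. The lemma follows by induction.
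\end{proof}

We return to the original units. The lemmas above give
\begin{gather}
F^*(x,t)=x+\frac{a}{2\theta}\sin2\theta x+O(a^2)\quad\text{as }a=e^{\lambda t}\to0,\label{star1}\\
\liminf_{t\to\infty}F^*(x,t)>0.5251\quad\text{for every }x>0.\label{star2}
\end{gather}
So in each period a mass larger than $1.05$, which is more than one window, collapses to a point.

\section{Formation of the clusters}\label{sec:formation}

In this section we show that, near most quantiles, the finite system follows a translate of $F^*$. We first set up local coordinates, then study the linearized dynamics, and then compare it with the true one.

\subsection{Local coordinates}

Let $Q$ be the quantile function of $H$. Fix a compact interval $\mathcal K\subset(0,1)$ near which $Q$ is smooth and $Q'>0$; constants may depend on $\mathcal K$. Let $p_1<p_2<\cdots$ be a Poisson process of intensity $k$ on $(0,\infty)$, and let $h=1/p_{n+1}$. The sorted initial opinions can be realized as $Q(hp_i)$, $i\le n$. With probability tending to one, $h=(1+o(1))k/n$.

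A \emph{center} is an integer $z$ with $zk/n\in\mathcal K$. Near a center we write an opinion as $Q(hz)+hQ'(hz)\,x$ and use $x$ as coordinate. This affine change does not affect the dynamics. Let
$$N(u)=\frac{\#\{p_i\le z+u\}-\#\{p_i\le z\}}k-u .$$
After a shift of the ranks,
$$F(x,0)=F^0(x,0)+N(F^0(x,0)),\qquad F^0(x,0)=\Phi_0(hx)/h,$$
where $\Phi_0$ is smooth near $0$, uniformly in $z$, with $\Phi_0(0)=0$ and $\Phi_0'(0)=1$. By Poisson tail bounds, with probability tending to one, at every center
\begin{equation}\label{holder}
|N(u)-N(u')|\le\ell^2\big(\sqrt{|u-u'|/k}+1/k\big)\qquad(|u|,|u'|\le2\ell^4).
\end{equation}
We work on these events. We also assume that \eqref{noise} holds at all grid points $y\in k^{-1}\mathbb Z$, $|y|\le\ell^4$, of all centers. Set
$$\gamma=\min(\eta/3,\,0.01),\qquad\kappa=k^{-2\gamma},\qquad\iota=\ell^2k^{-\gamma}.$$

The smooth part $F^0$ extends to $|x|\le2\ell^4$ and $t\le\ell$ so that
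\begin{equation}\label{back}
|F^0-x|\le\kappa,\qquad|\partial_xF^0-1|\le\kappa,\qquad|\partial_tF^0-F^0\circ S^0+F^0|\le1/k .
\end{equation}
To see this, put $F^0=\Phi(hx,t)/h$. In the variable $hx$, the mean and the midpoint of a window differ by $O(h^2)$. Taylor's formula therefore turns \eqref{mf} into
$$\partial_t\Phi=\sum_{j=2}^rh^j\mathcal N_j(\Phi)+O(h^{r+1}),$$
where each $\mathcal N_j$ is a smooth function of finitely many space derivatives of $\Phi$. Insert $\Phi=\sum_{j\le r}h^j\Phi_j$, with $\Phi_j(\cdot,0)=0$ for $j\ge1$. Each $\partial_t\Phi_j$ is determined by the earlier terms, so each $\Phi_j$ is a polynomial in $t$ with smooth coefficients. The residual in \eqref{mf} is $O(h^r\ell^{C})$. Since $h\le2k^{-\eta}$, a large fixed $r$ gives \eqref{back}.

\subsection{The linearized dynamics}

The linearization of \eqref{mf} at $F(x)=x$ is $\partial_tG=AG$, where
$$AG(y)=\int_{y-1/2}^{y+1/2}G-\frac{G(y-\frac12)+G(y+\frac12)}2 .$$
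The symbol of $A$ is $f(\xi/2)$. Let $\Pi$ be a smooth even Fourier cutoff that equals $1$ near $\pm2\theta$ and is supported close to these points. For some $\lambda'\in[1.05,\lambda)$, the operator norms on bounded functions satisfy
\begin{equation}\label{semi}
\|e^{tA}\|\le C(1+t)^2e^{\lambda t},\qquad\|(1-\Pi)e^{tA}\|\le Ce^{\lambda't}.
\end{equation}
Indeed, the multiplier $e^{-t\cos(\xi/2)}$ has norm at most $e^t$. Its difference from $e^{tf(\xi/2)}$, and the derivative of that difference, are at most $C(1+t)^2e^{t\max(f(\xi/2),1)}/(1+|\xi|)$. The $L^1$ norm of a kernel is bounded by a constant times the $H^1$ norm of its Fourier transform, and \eqref{semi} follows.

Extend $N$ from $[-\ell^4,\ell^4]$ by its two end values, and let $Z(\cdot,t)=e^{tA}N$. Then
$$\Pi Z(x,t)=\operatorname{Re}\big(e^{2i\theta x}\Psi(x,t)\big),\qquad\Psi(x,t)=\int\psi_t(x-u)e^{-2i\theta u}\,dN(u),$$
where $\hat\psi_t(\xi-2\theta)=2\,\Pi(\xi)\mathbf 1_{\xi>0}\,e^{tf(\xi/2)}/(i\xi)$. Define
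$$\sigma(t)=k^{-1/2}(20+t)^{-1/4}e^{\lambda t},$$
and define $t_1$ by $\sigma(t_1)=\ell^{-1/4}$. Thus $t_1=\ell/(2\lambda)+O(1)$. We call the center $z$ \emph{good} if, for $|x|\le\ell^4$ and $t\le t_1$,
\begin{equation}\label{good}
|\Psi(x,t)|\le\ell^{0.001}\sigma(t),\qquad|\partial_x\Psi(x,t_1)|\le\ell^{-0.749},\qquad|\Psi(0,t_1)|\ge\ell^{-0.251}.
\end{equation}

\begin{lemma}\label{lem:good}
Each center is good with the same probability, which tends to one. With probability tending to one, every interval of centers of length $\ell^6$ contains a good one.
\end{lemma}
\begin{proof}
By Plancherel's identity and Laplace's method, $\|\psi_t\|_2\ge c\sqrt k\,\sigma(t)$ and, for fixed $i$ and $j$,
$$\|\partial_x^i\partial_t^j\psi_t\|_2\le C\sqrt k\,\sigma(t)(1+t)^{-i/2},\qquad\|x\psi_t\|_2\le C(1+t)\sqrt k\,\sigma(t).$$
The functions $\partial_x^i\partial_t^j\psi_t$ have bounded spectrum, so their sup norms are at most $C$ times their $L^2$ norms. For $r\ge2$, the $r$-th cumulant of $\int\varphi\,dN$ is $k^{1-r}\int_{-\ell^4}^{\ell^4}\varphi^r$. Hence every moment of $(1+t)^{i/2}\partial_x^i\partial_t^j\Psi/\sigma(t)$ is bounded. Sobolev's inequality on $O(\ell^5)$ unit squares, with a high enough moment, gives the two upper bounds in \eqref{good} with probability tending to one.

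The real or the imaginary part of $\Psi(0,t_1)/\sigma(t_1)$ has variance at least $c$, and its higher cumulants tend to zero. It is therefore asymptotically normal, which gives the lower bound.

Goodness depends only on the Poisson points within distance $\ell^4$ of $z$. An interval of length $\ell^6$ thus offers $\ell^2/3$ independent trials, and $n2^{-\ell^2/3}\to0$.
\end{proof}

\subsection{Comparison with the finite system}

Let $G=F-F^0$ and
$$\eps(t)=4\ell^{0.001}\sigma(t)+\ell^5k^{-1/2}e^{\lambda't}.$$
Then $\eps'\ge1.05\,\eps$ and $\eps(t_1)=O(\ell^{-0.249})$. At a good center, \eqref{holder}, \eqref{semi} and \eqref{good} give $|Z|\le\eps/2$ for $|x|\le\ell^4$ and $t\le t_1$. The key to the next lemma is that the small-scale oscillations of $G$ grow at rate at most $1$, which is less than $\lambda$.

\begin{lemma}\label{lem:linear}
At every good center, for $|x|\le\ell^4/2$ and $t\le t_1$,
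\begin{equation}\label{lin}
|G(x,t)-Z(x,t)|\le C\big(\ell^C\iota+\eps(t)\big)\eps(t).
\end{equation}
\end{lemma}
\begin{proof}
Assume first that $|G|\le C\eps$ on a subinterval of $[-\ell^4,\ell^4]$, up to some time. We prove \eqref{lin} up to that time, on an interval shorter by $C\ell^2$.

\emph{Expansion.} The number $U_l=l/k-F^0(X_l)$ lies between $G(X_l-)$ and $G(X_l)$. By \eqref{back}, $X_l=X^0(l/k)-U_l+O(\kappa\eps)$. Let $m_j\le y<m_{j+1}$. Comparing means and midpoints as in Lemma~\ref{lem:stab}, and using $1/k\le\kappa\eps$, we get
\begin{equation}\label{exp}
\Theta(y):=F(S(y))-F^0(S^0(y))=G(S(y))-\frac{U_j+U_{j+k}}2+\frac1k\sum_{l=j}^{j+k-1}U_l+O(\kappa\eps).
\end{equation}
Here $S(y)=y+O(\kappa+\eps)$. Moreover, for $0\le i\le k$, both $X_{j+i}$ and $(j+i)/k$ equal $y-\frac12+i/k+O(\kappa+\eps)$. Since $|\phi|\le C(\kappa+\eps)$, equations \eqref{mart}, \eqref{noise} and \eqref{back} give, at grid points,
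\begin{equation}\label{Geq}
G(y,t)=G(y,0)+\int_0^t(\Theta-G)(y,u)\,du+O(\iota\eps(t)).
\end{equation}
By monotonicity of $F$, the value of $G$ at any other point lies between its values at the two adjacent grid points, up to $2/k$.

\emph{Oscillations.} Let $\omega(r,t)$ be the supremum of $|G(y,t)-G(y',t)|$ over $|y-y'|\le r$, taken locally so that \eqref{local} applies. By \eqref{holder} and $\sqrt r\le k^{-\gamma}+k^\gamma r$,
$$\omega(r,0)\le C\iota k^{-1/2}+b_0r,\qquad b_0=C\ell^2k^{\gamma-1/2}.$$
When $y$ moves by $r\le1$, each of the first two terms on the right of \eqref{exp} changes by at most $\omega(r+C(\kappa+\eps))$. The third changes by at most $C(r+\kappa+\eps)\eps$. So \eqref{Geq} gives
\begin{multline*}
\omega(r,t)\le e^{-t}b_0r+C\iota\eps(t)\\
+\int_0^te^{-(t-u)}\Big[2\,\omega\big(r+C(\kappa+\eps(u)),u\big)+C\big(r+\kappa+\eps(u)\big)\eps(u)\Big]du .
\end{multline*}
For large $C_1$ and then large $C_2$, a supersolution of this inequality is
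$$\Omega(r,t)=(b_0e^t+C_1\eps)\,r+C_2(\iota+\eps)\eps .$$
To check this, note first that $e^{-t}+2\int_0^te^{-(t-u)}e^u\,du=e^t$. Next, the operator $2\int_0^te^{-(t-u)}(\cdot)\,du$ multiplies $\eps$ and $\eps^2$ by at most $2/2.05$. Finally, $b_0e^t(\kappa+\eps)\le C\iota\eps$, because $k^{-1/2}e^t\le\eps$ and $e^{t_1}\le Ck^{0.471}$. For $r>1$ the bound $\omega\le\Omega$ is trivial. Hence $\omega\le\Omega+1/k$, and in particular
$$\omega(C(\kappa+\eps),t)\le C(\iota+\eps)\eps .$$

\emph{Linear equation.} By this bound and \eqref{exp}, $\Theta-G=AG+O((\iota+\eps)\eps)$. Also $G(\cdot,0)=N+O(\iota k^{-1/2})$ by \eqref{holder} and \eqref{back}. So, at all points,
$$G-Z=\int_0^tA(G-Z)\,du+O\big((\iota+\eps)\eps\big).$$
Apply variation of constants and \eqref{semi}. The term $\iota\eps$ contributes at most $\ell^C\iota\eps(t)$. The term $\eps^2$ grows at rate at least $2.1>\lambda$, so it contributes at most $C\eps(t)^2$. This proves \eqref{lin}, and \eqref{lin} implies $|G|\le\eps$.

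\emph{Continuation.} It remains to remove the initial assumption. Let $D(y,t)$ be the supremum of $|G(\cdot,t)|$ within a fixed large distance of $y$. Lemma~\ref{lem:stab}, \eqref{mart} and \eqref{noise} give, with no assumption on $G$,
$$|G(y,t)|\le D(y,0)+C\int_0^tD(y,u)\,du+C\iota k^{-1/2}.$$
So, if $|G|\le\eps$ up to time $j$, then $|G|\le C\eps$ up to time $j+1$, on an interval shorter by $C\ell^2$. The argument above restores the bound $|G|\le\eps$. There are at most $\ell$ such steps, so the total length lost is $O(\ell^3)$.
\end{proof}

\begin{lemma}\label{lem:row}
Let $J=\lfloor\ell^{1/5}\rfloor$. Every good center has a time $t_2\le\ell$ and sites $z_j=z_0+jP$, with $z_0\in[0,P)$, which depend only on the initial data and have the following property. At time $t_2$, for every $|j|\le J$, the $\lceil1.05k\rceil$ agents with ranks closest to $kz_j$ lie within $o(1)$ of $z_j$. The error is uniform in $j$ and in the center.
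\end{lemma}
\begin{proof}
Put $a=2\theta|\Psi(0,t_1)|=e^{\lambda s_1}$. By Lemma~\ref{lem:linear}, \eqref{back}, \eqref{good} and \eqref{star1}, a suitable $z_0$ gives
$$F(x,t_1)=z_0+F^*(x-z_0,s_1)+O(\ell^{-0.498})\qquad(|x|\le\ell^{1/4}).$$
Fix $s\in\R$, and run the system and $F^*$ for a further time $s-s_1=O(\log\ell)$. By Lemma~\ref{lem:stab}, and by \eqref{mart} written in the form \eqref{duh}, their distance grows at rate at most $2K^4$, where the slopes of $F^*$ lie in $[1/K,K]$. The noise is $O(\ell^2k^{-1/2})$. By \eqref{flux} the distance is always $O(\ell)$, so by \eqref{local} the boundary has a negligible effect on $|x|\le\ell^{1/4}/2$.

By Lemma~\ref{lem:eternal}, $K^4-1$ is integrable on $(-\infty,s]$. The final distance is therefore at most
$$C_s\,a^{-2/\lambda}\ell^{-0.498}\le C_s\,\ell^{0.473-0.498}\longrightarrow0 .$$
Let $s\to\infty$ slowly enough with $n$, put $t_2=t_1+s-s_1$, and use \eqref{star2}.
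\end{proof}

\section{Robustness of the clusters}\label{sec:robust}

The groups found in Lemma~\ref{lem:row} are not yet clusters. We know nothing about the agents near centers that are not good, and these agents have unlimited time to invade the rest of the line. In this section we show that each group delays an invasion so much that the invasion comes to a stop.

Fix a good center and measure time from its $t_2$. We call the group at $z_j$ the $j$-th \emph{core}. Its \emph{left} and \emph{right} agents are those ranked below and above it at time $0$. The agents ranked between two consecutive cores form a \emph{gap}, and there are fewer than $0.096k$ of them. These labels never change.

Let $I_j=[z_j-0.4,z_j+0.4]$, and let $\tau_j$ be the first time at which more than $0.21k$ agents from outside core $j$ have visited $I_j$. An agent \emph{leaks} at $j$ if it is a core or right agent and goes below $z_j-0.2$, or a core or left agent and goes above $z_j+0.2$.

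The next two lemmas concern a single core, so we drop the index and put its site at $0$. Their conclusions hold with conditional probability $1-O(n^{-3})$. We may therefore assume them for all cores of all good centers.

\begin{lemma}\label{lem:quiet}
No agent leaks up to time $\tau$. For finite $t\le\tau$ there are points $\zeta(t)$, with $\zeta(0)=o(1)$ and total variation $o(1)$, that have the following property. Let $e_i$ be $|x_i-\zeta|$ for a core agent, $(\zeta-x_i)_+$ for a right agent, and $(x_i-\zeta)_+$ for a left agent. Then
\begin{equation}\label{decay}
\frac1k\sum_ie_i(t)^2\le o(1)\,e^{-ct}.
\end{equation}
\end{lemma}
\begin{proof}
We maintain a growing set of \emph{members}, which is initially the core. Let $\zeta$ be their mean, and let $V=k^{-1}\sum(x_i-\zeta)^2$, summed over the members. At time $0$ and after each update, as long as some nonmember is within $60\sqrt V$ of $\zeta$, we admit the closest one.

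We stop at $\tau$, or earlier if $V$ or $|\zeta|$ exceeds $10^{-8}$. Until then every member has visited $I$, so there are at most $1.27k$ members. An admission multiplies $V$ by at most $1+3600/k$. Hence, if $r$ agents have been admitted, $V'=e^{-3600r/k}V$ does not increase at admissions, and $V'\le V\le CV'$.

By Chebyshev's inequality, at least $k$ members lie within $5\sqrt V$ of $\zeta$. So the neighbors of any agent at $\zeta+d$, with $d\ge0$, lie in
\begin{equation}\label{reach}
[\zeta-5\sqrt V,\ \zeta+2d+5\sqrt V],
\end{equation}
and symmetrically on the left. Suppose that a member at distance $d$ from $\zeta$ updates and lands at distance $d^+$.
\begin{itemize}
\item If $d\le27\sqrt V$, all its neighbors are members. At most $0.27k$ members are omitted, and the deviations of all members sum to zero. By the Cauchy--Schwarz inequality, $(d^+)^2\le0.27V$.
\item If $d>27\sqrt V$ and the member lies in $[-0.1,0.1]$, its neighbors lie in $I$. At most $0.21k$ of them are nonmembers, so $d^+\le0.21(2d+5\sqrt V)+\sqrt V\le d/2$.
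\end{itemize}
By induction, all members stay in $[-0.1,0.1]$. A nonmember that jumps across $\zeta$ is admitted at once, by \eqref{reach}. The point $\zeta$ cannot pass a nonmember either: an update moves it by at most $2\sqrt{V/k}$, and an admission moves it only part of the way to the closest nonmember. So nonmembers have $e_i=0$, nobody leaks, and the left side of \eqref{decay} is at most $V$.

An update of a member increases $V$ by at most $((d^+)^2-d^2)/k$. The sum of these bounds over the members is at most $(1.27\cdot0.27+0.25-1)V\le-0.4V$. Hence $e^{0.4t}V'$ is a supermartingale, and with probability $1-n^{-3}$,
$$V'(t)\le n^3e^{-0.4t}\qquad\text{for all }t\text{ up to the stop}.$$
The same bounds on the increments are at most $1/k$ in absolute value, and members update at total rate at most $2k$. Freedman's inequality therefore also gives
$$V'(t)\le V'(0)e^{-0.4t}+k^{-1/3}\qquad\text{for }t\le\ell^2 .$$
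Use the second estimate for $t\le20\log n$ and the first one afterwards. In view of \eqref{range}, we get $V(t)\le ve^{-ct}$ for some $v=o(1)$, which we may take to be at least $k^{-1/6}$.

Admissions move $\zeta$ by at most $C\sqrt v$ in total. Updates move it by steps of at most $1/k$, at expected speed at most $C\sqrt V$. By Freedman's inequality, its total variation is at most $C\sqrt v$. In particular, the earlier stop does not occur.
\end{proof}

The next lemma describes what happens after $\tau$.

\begin{lemma}\label{lem:leak}
The following hold.
\begin{enumerate}
\item[(a)] At most $0.005k$ agents leak up to time $(1+c)\tau+1$.
\item[(b)] Suppose that $\tau\ge\ell^{30}$, that $t\le\tau^{3/2}$, and that at most $k\ell^7$ agents visit $I$ up to time $t$. Then nobody leaks up to time $t$.
\item[(c)] If $\tau\ge n^2$, then nobody ever leaks.
\end{enumerate}
\end{lemma}
\begin{proof}
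We may assume that $\tau<\infty$ and consider only later times. From now on keep $\zeta=\zeta(\tau)$ fixed in the definition of $e_i$.

(a) Let $\hat e_i(t)$ be the maximum of $\min(e_i,0.1)$ over $[\tau,t]$, and let $E=k^{-1}\sum_i\hat e_i$. At time $\tau$ only members contribute, so $E(\tau)\le o(1)e^{-c\tau}$. While $E\le0.001$, at least $k$ core agents lie within $R=25E$ of $\zeta$. As in \eqref{reach}, an update can then raise $\hat e_i$ to at most $2\hat e_i+R$.

The drift of $E$ is the integral over $y>0$ of $k^{-1}$ times the number of agents whose $\hat e_i$ can pass the level $y$. By \eqref{flux}, the levels $y\le3R$ contribute at most $6R$. Higher levels are reached only by agents with $\hat e_i>R$, and these contribute at most $2E$. So the drift is at most $152E$, however many agents are present.

The process $E$ is nondecreasing, with jumps of at most $1/k$. The supermartingale inequality and Freedman's inequality give, respectively,
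$$E(t)\le n^3E(\tau)e^{152(t-\tau)},\qquad E(t)\le\big(E(\tau)+k^{-1/3}\big)e^{152(t-\tau)},$$
the second one for $t-\tau\le\ell^2$. Use the first bound if $\tau$ exceeds a large multiple of $\log n$, and the second one otherwise. For small $c$, we obtain $E=o(1)$ up to time $(1+c)\tau+1$. An agent that has leaked has $\hat e_i=0.1$, so there are $o(k)$ of them.

(b) and (c). We first make a deterministic estimate. Write $B(R)=[\zeta-R,\zeta+R]$ and fix an integer $0\le b\le k/12$. We divide time into phases. Each phase starts with a radius $R$ such that $e_i\le R$ for all $i$. By \eqref{decay}, the first radius can be $R_0=\sqrt k\,e^{-c\tau}$. Call an agent \emph{old} if it lies in $B(R)$ at the start of the phase, and put $R'=R/(1-6b/k)\le2R$. The phase ends as soon as one of two events occurs.
\begin{itemize}
\item More than $b$ agents that are not old lie in $B(3R')$. The next radius is then $3R'$.
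\item Agents located in $B(R')$ have made $\lceil k/2\rceil$ updates. The next radius is then $R'$.
\end{itemize}
During the phase no agent leaves $B(R')$. Indeed, by induction $B(R')$ contains the core, so an agent in $B(R')$ has all its neighbors in $B(3R')$. At most $b$ of them are not old, and at most $k/2$ are old agents that have moved. Its new distance from $\zeta$ is thus at most $(R+R')/2+3bR'/k=R'$. An agent outside $B(R')$ cannot jump over it, because it contains $k$ agents. Hence $e_i\le R'$ for all $i$ throughout the phase.

Suppose that at most $m$ agents visit $I$ and that they make at most $U$ updates while in $I$. An ending of the first kind creates at least $b+1$ new old agents, and there are at most $2U/k$ endings of the second kind. Therefore
\begin{equation}\label{slow}
\max_ie_i\le2R_0\exp\Big(\frac{2m}{b+1}+\frac{24\,bU}{k^2}\Big),
\end{equation}
provided that the right side is below $0.03$, so that all the intervals used lie in $I$.

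For (c), take $b=0$ and $m=n$. For (b), take $m=k\ell^7$. The updates made in $I$ while it holds at most $m$ agents are dominated by a Poisson process of rate $m$. So, with the required probability, $U\le2mt$ simultaneously for all $t\ge1$. With $b=\lfloor k/\sqrt t\rfloor$, the exponent in \eqref{slow} is at most $C\ell^7\sqrt t\le C\ell^7\tau^{3/4}=o(\tau)$. In both cases the right side of \eqref{slow} tends to zero.
\end{proof}

\begin{lemma}\label{lem:forever}
With probability tending to one, the following holds at every good center whose distance from both ends of the interval of centers is at least $\ell^8$: for all $|j|\le J/4$, we have $\tau_j=\infty$.
\end{lemma}
\begin{proof}
A visitor of $I_j$ from outside core $j$ belongs to one of the two adjacent gaps, or has leaked at $j-1$ or at $j+1$. Since $2(0.096+0.005)<0.21$, Lemma~\ref{lem:leak}(a) gives
\begin{equation}\label{rec1}
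\tau_j\ge(1+c)\min(\tau_{j-1},\tau_{j+1})+1\qquad(|j|<J).
\end{equation}
Hence $\tau_j\ge e^{cJ}\ge\ell^{30}$ for $|j|\le2J/3$.

Write $\tau(z)$ for the time $\tau_0$ of a good center $z$. If $z$ is not within $2\ell^6$ of an end, Lemma~\ref{lem:good} provides good centers $z'<z<z''$ whose distances from $z$ lie between $\ell^6$ and $2\ell^6$. Put $t^*=\min(\tau(z'),\tau(z''))-\ell$.

We claim that at most $k\ell^7$ agents visit the intervals $I_j$ of $z$ up to time $t^*$. Take a point at distance $1/2$ to the right of the central site of $z'$, and a point at distance $1/2$ to the left of the central site of $z''$. By \eqref{holder}, $O(k\ell^6)$ agents start between these two points. By \eqref{flux} and a Poisson tail bound, each point is crossed at most $2k\ell$ times during the first $\ell$ time units of the whole dynamics. By then the cores of $z'$ and $z''$ have formed. Afterwards, up to time $t^*$, Lemma~\ref{lem:quiet} lets only the agents of two gaps enter for the first time. This proves the claim.

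By the claim and Lemma~\ref{lem:leak}(b), the cores of $z$ satisfy
$$\tau_j\ge\min\big(t^*,\,\tau_{j-1}^{3/2},\,\tau_{j+1}^{3/2}\big)\qquad(|j|\le2J/3-1).$$
Since $J/\log\ell\to\infty$, iteration gives
\begin{equation}\label{rec2}
\tau_j\ge\min(t^*,n^2)\qquad(|j|\le J/3).
\end{equation}
A further use of \eqref{rec1} yields
$$\tau(z)\ge4\min(t^*,n^2)\ge2\min\big(\tau(z'),\tau(z''),n^2\big).$$
After $O(\log n)$ iterations, $\tau(z)\ge2n^2$ for all good centers at distance at least $\ell^8/2$ from the ends. For the centers in the statement, \eqref{rec2} now gives $\tau_j\ge n^2$ for $|j|\le J/3$. By Lemma~\ref{lem:leak}(c), nobody ever leaks at these cores. Hence $\tau_j=\infty$ for $|j|\le J/4$.
\end{proof}

\section{Convergence to clusters}

We can now state and prove the main result. In it, time tends to infinity first, for fixed $n$ and $k$.

\begin{theorem}\label{thm}
Fix $\eta>0$ and a regular law with distribution function $H$. Let $n^\eta\le k\le n^{1-\eta}$, let the initial opinions be independent with this law, and let the updating agents be chosen independently and uniformly. There are numbers $\eps_n\to0$ such that, with probability tending to one as $n\to\infty$, the following hold.
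\begin{enumerate}
\item The number $K_n$ of clusters satisfies
$$\Big|K_n-\frac n{Pk}\Big|\le\eps_n\frac nk .$$
\item Let $\zeta_1<\dots<\zeta_{K_n}$ be the limit opinions of the clusters. For all but $\eps_nn/k$ indices $i$, cluster $i$ has between $1.05k$ and $1.25k$ agents, and
$$\Big|H(\zeta_{i+1})-H(\zeta_i)-\frac{Pk}n\Big|\le\eps_n\frac kn .$$
\item The opinions of all but $\eps_nn$ agents converge, each to some $\zeta_i$ or to some midpoint $(\zeta_i+\zeta_{i+1})/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider first a center as in Lemma~\ref{lem:forever}, in its local coordinates, and let $|j|\le J/4-1$. By Lemma~\ref{lem:quiet}, core $j$ converges to a point $y_j=z_j+o(1)$. Its right agents have lower limit at least $y_j$, and its left agents have upper limit at most $y_j$.

It follows that only the agents of one gap can converge to a point of $(y_j,y_{j+1})$, so there is no cluster in this interval. The cluster at $y_j$ consists of the core and of parts of the two adjacent gaps. Its size is thus between $1.05k$ and $1.25k$. By \eqref{back}, the value of $H$ at the opinion with coordinate $y_j$ is $h(z+z_j+o(1))$. Consecutive values therefore differ by $(P+o(1))k/n$.

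Next we show that the agents of the gap converge. In this paragraph $n$ is fixed and $o_t(1)$ refers to $t\to\infty$. Suppose that such an agent does not converge to the midpoint of $[y_j,y_{j+1}]$. Then, at arbitrarily late updates, it stays a fixed distance away from the midpoint, say on the left, at $y_j+d$. Its neighbors then lie in $[y_j-o_t(1),\,y_j+2|d|+o_t(1)]$, an interval that stays away from $y_{j+1}$. Apart from fewer than $0.1k$ agents of the gap, they lie within $o_t(1)$ of $y_j$. So the update brings the agent within $0.2|d|+o_t(1)$ of $y_j$. The same argument applies to all its later updates, and the agent converges to $y_j$.

It remains to count. Fix a large integer $L$. Since the law is regular, finitely many disjoint intervals $\mathcal K$ as in Section~\ref{sec:formation} have total length at least $1-1/L$. Consider their centers that are multiples of $2L$. By Lemma~\ref{lem:good}, Markov's inequality and $\ell^8=o(n/k)$, with probability tending to one Lemma~\ref{lem:forever} applies to all but a fraction $o(1)$ of them.

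At each such center take the cores with $|z_j|\le L-2$, together with the gaps between them. They give $2L/P+O(1)$ consecutive clusters and $(2L+O(1))k$ convergent agents. Different centers give limits in disjoint intervals, so nothing is counted twice. In total we have found $(1+O(1/L))\,n/(Pk)$ clusters, and we have accounted for all but $O(n/L)$ agents. Any other cluster consists of at least $k$ of the remaining agents, so there are $O(n/(Lk))$ other clusters. The three claims follow by letting $L\to\infty$ slowly enough with $n$.
\end{proof}

The cores appear at time $t_2=(1+o(1))\ell/(2\lambda)$, that is, after about $0.47\,n\log k$ updates. The third claim also limits the role of non-clustered equilibria. Patterns like Example~1 of \cite{RF}, where small groups rest at two fifths and three fifths of the way between two clusters, involve only $o(n)$ agents.

\section{Conclusion}

In this paper we have determined the number of clusters produced by the asynchronous $k$-nearest-neighbors dynamics, for regular random initial opinions and $n^\eta\le k\le n^{1-\eta}$. The answer, $n/(1.145\,k)$ to leading order, depends on the attention span $k$ and not on the initial distribution, which only decides where the clusters lie. The outcome rests on two narrow inequalities. Since $\lambda>1$, the fastest wave outgrows the microscopic disorder. Since $P>1$, each of its periods holds enough agents to form a cluster.

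Several questions remain open. The result is asymptotic: some errors in the proof decay only like small powers of $\log k$, and we make no claim about moderate values of $k$. We have not shown that each typical cluster has size $(P+o(1))k$, nor excluded limits at the midpoints, nor described the exceptional $o(n)$ agents. The cases of bounded $k$ and of $k$ proportional to $n$ are not covered.

\begin{thebibliography}{99}

\bibitem{Krause} U.~Krause, ``A discrete nonlinear and non-autonomous model of consensus formation,'' in \emph{Communications in Difference Equations}, 2000, pp.~227--236.

\bibitem{BHT} V.~D. Blondel, J.~M. Hendrickx, and J.~N. Tsitsiklis, ``On Krause's multi-agent consensus model with state-dependent connectivity,'' \emph{IEEE Transactions on Automatic Control}, vol.~54, no.~11, pp.~2586--2597, 2009.

\bibitem{RF} W.~S. Rossi and P.~Frasca, ``Asynchronous opinion dynamics on the $k$-nearest-neighbors graph,'' in \emph{IEEE Conference on Decision and Control}, 2018, pp.~3648--3653. arXiv:1803.07401.

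\bibitem{Ballerini} M.~Ballerini et al., ``Interaction ruling animal collective behavior depends on topological rather than metric distance: Evidence from a field study,'' \emph{Proceedings of the National Academy of Sciences}, vol.~105, no.~4, pp.~1232--1237, 2008.

\bibitem{Aydogdu} A.~Aydo\u{g}du, M.~Caponigro, S.~McQuade, B.~Piccoli, N.~Pouradier Duteil, F.~Rossi, and E.~Tr\'elat, ``Interaction network, state space, and control in social dynamics,'' in \emph{Active Particles, Volume 1}, Springer, 2017, pp.~99--140.

\bibitem{CFR} F.~Ceragioli, P.~Frasca, and W.~S. Rossi, ``Modeling limited attention in opinion dynamics by topological interactions,'' arXiv:2003.08620, 2020.

\bibitem{RF20} W.~S. Rossi and P.~Frasca, ``Opinion dynamics with topological gossiping: Asynchronous updates under limited attention,'' \emph{IEEE Control Systems Letters}, vol.~4, no.~3, pp.~566--571, 2020.

\bibitem{CFPR} F.~Ceragioli, P.~Frasca, B.~Piccoli, and F.~Rossi, ``Generalized solutions to opinion dynamics models with discontinuities,'' arXiv:2105.13159, 2021.

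\bibitem{ET} S.~R. Etesami and B.~Touri, ``Heterogeneous Hegselmann--Krause dynamics need not converge,'' arXiv:2610.20783, 2026.

\bibitem{BBSW} P.~Balister, B.~Bollob\'as, A.~Sarkar, and M.~Walters, ``Connectivity of random $k$-nearest-neighbour graphs,'' \emph{Advances in Applied Probability}, vol.~37, no.~1, pp.~1--24, 2005.

\bibitem{GPY} J.~Garnier, G.~Papanicolaou, and T.-W. Yang, ``Consensus convergence with stochastic effects,'' \emph{Vietnam Journal of Mathematics}, vol.~45, pp.~51--75, 2017. arXiv:1508.07313.

\bibitem{Gerber} N.~Gerber, R.~S. Gvalani, M.~Hairer, G.~A. Pavliotis, and A.~Schlichting, ``Formation of clusters and coarsening in weakly interacting diffusions,'' arXiv:2510.17629, 2025.

\bibitem{GH} Y.~Guo and H.~J. Hwang, ``Pattern formation (I): The Keller--Segel model,'' \emph{Journal of Differential Equations}, vol.~249, pp.~1519--1530, 2010.

\bibitem{Freedman} D.~A. Freedman, ``On tail probabilities for martingales,'' \emph{Annals of Probability}, vol.~3, no.~1, pp.~100--118, 1975.

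\bibitem{SW} G.~R. Shorack and J.~A. Wellner, \emph{Empirical Processes with Applications to Statistics}. Wiley, 1986.

\end{thebibliography}

\end{document}
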